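# SINGULAR SYMMETRIES AND THE LIMITS OF METANETWORKS FOR MIXTURE-OF-EXPERTS WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A metanetwork reads the weights of a model in order to predict properties of the function it computes. For Mixture-of-Experts (MoE) layers, existing designs are invariant under expert permutations and gate translations, and set aside the remaining *singular* symmetries as non-generic. We ask what a metanetwork can still compute when it must respect these too. We restrict only its *pooling width* $k$, the number of real values it aggregates across experts. Its size, depth and precision are unlimited. With two experts per test token, and dense or Top-$K$ gating with $K\ge2$, every continuous target that it predicts uniformly within $\varepsilon$ can be predicted within the same $\varepsilon$ from $2k$ deterministic black-box forward passes. For dense gating, this determines the required pooling width up to a factor of two. The proof rests on a query-to-communication lifting theorem for protocols that exchange real numbers, with a constant-size gadget and optimal constant. For exact computation of analytic targets, we obtain the sharp bound $k-1$, even when the metanetwork is correct only on a small open set of weights. These conclusions fail for gates without normalization.

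## 1 INTRODUCTION

Many quantities that one wants to predict from trained weights, such as loss and accuracy, depend only on the input–output function. The usual way to build this into a metanetwork is to identify the symmetry group of the weight space and enforce invariance under it (Navon et al., 2023; Tran et al., 2026). The paper *Equivariant Metanetworks for Mixture-of-Experts Weights*, cited below as [EM], carries out this program for MoE layers. Under non-degeneracy assumptions, it proves that expert permutations and gate translations account for all symmetries of the gate, and it builds an invariant metanetwork, MoE-NFN. It also exhibits functional equivalences outside this group, which it calls singular.

Singular symmetries occur on a negligible set of weights. However, the experts in MoE-NFN communicate only through sums whose number does not grow with the number of experts. Such a network may be unable to tell generic weights from singular ones. This raises our question: *which properties of the function can a metanetwork compute if it pools boundedly many numbers across experts?*

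The closest results on metanetworks concern multilayer perceptrons and are positive. Metanetworks can simulate a forward pass (Navon et al., 2023) and are universal for functionals on compact sets of weights (Dayan et al., 2026). Probing a model on finitely many inputs (Kahana et al., 2025) has its own universality theory (Sarangi et al., 2026). Ma et al. (2026) enforce invariance under function-preserving widenings. For set networks, Wagstaff et al. (2022) construct targets that require a large pooled dimension. We seek a converse to forward-pass simulation that holds for every target.

Such a converse is a problem in communication complexity. Lifting theorems turn protocols into decision trees when the messages are bits (Raz & McKenzie, 1999; Göös et al., 2015) or outcomes of comparisons between reals (Bonet et al., 2000). Their counting arguments do not apply when the messages themselves are real numbers. In that setting, lower bounds come from Hessian ranks and algebraic arguments (Abelson, 1980; Grigoriev, 2007; Blanc et al., 2026), and we know of no earlier lifting theorem.

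**Contributions.**

1. In Section 2, we define pooling width and show that singular symmetries give rise to one copy of a scaling-and-translation group per token.
2. In Section 3, we state a lifting theorem for this group: $d$ real messages can be replaced by $d$ queries.
3. In Section 4, we characterize what metanetworks of bounded pooling width can compute, both approximately and exactly. We also derive a lower bound for accuracy prediction that covers Top-1 gating.

All proofs are in the Appendix.

## 2 WEIGHT SPACE OF MIXTURE-OF-EXPERTS AND ITS SINGULAR SYMMETRIES

### 2.1 Background on Mixture-of-Experts

Let $V=\mathbb R^D$. A layer with $n$ experts has weights $\theta=(\theta_1,\dots,\theta_n)\in\Theta(n)$. Each $\theta_i$ consists of a gating vector $w_i$, a gating bias $b_i$, and the parameters of the expert
$$E_i(x)=\mathrm{ReLU}\big(xW^{(A,i)}+b^{(A,i)}\big)W^{(B,i)}+b^{(B,i)}.$$
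The layer computes
$$f_\theta=\frac NZ,\qquad N(x)=\sum_i e^{w_i\cdot x+b_i}E_i(x),\qquad Z(x)=\sum_i e^{w_i\cdot x+b_i}.$$
The sums run over the $K$ indices with the highest scores $w_i\cdot x+b_i$, with ties going to the smaller index. *Dense* gating is the case $K=n$. Setting $W^{(B,i)}=0$ makes an expert constant.

Throughout, *definable* means definable in a fixed o-minimal expansion of the real field containing $\exp$. This covers every finite composition of arithmetic operations, $\exp$, $\log$, ReLU and case distinctions (Wilkie, 1996). Definable maps need not be continuous.

### 2.2 Pooled Metanetworks and Probers

**Definition 2.1** (Pooling width). A map $F:\Theta(n)\to\mathbb R$ is a *metanetwork of pooling width $k\ge1$* if
$$F(\theta)=\rho(s_1,\dots,s_k),\qquad s_t=\bigoplus_{i=1}^n\phi_{t,i}(\theta_i,s_1,\dots,s_{t-1}).$$
Here $\rho$ and the $\phi_{t,i}$ are definable real functions. Each $\bigoplus$ is a sum or a maximum, and the choice may depend definably on $s_1,\dots,s_{t-1}$.

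Equivariance is not required. With the rest of the Transformer held fixed, MoE-NFN has this form. Its pooling width is at most the product of its depth, its number of channels and the number of parameters in one expert ([EM], Appendix H), independently of $n$.

**Definition 2.2** (Prober). A *prober of budget $d$* is a deterministic procedure with access to a $V$-valued function $f$. It adaptively asks at most $d$ questions, each for one real number $\sum_x\langle v_x,f(x)\rangle$, and then outputs a value. Together, its questions involve at most $d$ tokens $x$. It is *definable* if its questions and output depend definably on the earlier answers.

In particular, such a prober can be run with $d$ forward passes.

**Proposition 2.3.** *A real-valued definable prober of budget $d$ is computed by a metanetwork of pooling width $2d$ under dense gating, and $(2K+1)d$ under Top-$K$ gating.*

### 2.3 A Group of Singular Symmetries

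Two operations preserve a dense layer but lie outside the group of [EM].

- If two experts share a gating vector, output can be transferred from one to the other.
- $N$ and $Z$ can be multiplied by a common exponential sum with positive coefficients.

The example in Remark B.8 of [EM] is of the second kind. With $t=e^x$, its two denominators are $t^{-1}(1+t)(1+2t)$ and $t^{-1}(1+t)(2+3t)$.

At distinct tokens $x_1,\dots,x_m$, these operations become translations and scalings. Let
$$\mathcal H=\{(q,r):q\in\mathbb R_{>0}^m,\ r\in V^m\}$$
be the group of maps $u\mapsto(q_ju_j+r_j)_{j\le m}$ of $V^m$. For $n\ge2m$, $T\ge1$, $a=(q,r)\in\mathcal H$ and $u\in V^m$, define weights $\theta(T,a,u)$ with constant experts as follows, where $1\le j\le m$.

| Expert | Gating vector | Gating bias | Output |
|---|---|---|---|
| $j$ | $2Tx_j$ | $-T\lVert x_j\rVert^2+\log q_j$ | $-r_j/q_j$ |
| $m+j$ | $2Tx_j$ | $-T\lVert x_j\rVert^2-\log T$ | $Tu_j$ |
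| $i>2m$ | $2Tx_1$ | $-T\lVert x_1\rVert^2-T$ | $0$ |

No expert depends on both $a$ and $u$. In the limit, the outputs depend only on $a^{-1}u=((u_j-r_j)/q_j)_j$, which is invariant under $(a,u)\mapsto(ga,gu)$ for $g\in\mathcal H$.

**Proposition 2.4.** *Let $T_\nu\to\infty$ and $(a_\nu,u_\nu)\to(a,u)\in\mathcal H\times V^m$. Put $y=a^{-1}u$ and $f_\nu=f_{\theta(T_\nu,a_\nu,u_\nu)}$.*

1. *If $K\ge2$, then $f_\nu(x_j)\to y_j$ for every $j$.*
2. *Let the gating be dense and $\kappa>0$. The distance from $f_\nu(x)$ to the convex hull of $\{y_j:\lVert x-x_j\rVert\le2\kappa\}$ tends to zero, uniformly over all $x$ within $\kappa$ of some token.*

Appendix A proves both propositions.

## 3 A LIFTING THEOREM FOR REAL-NUMBER PROTOCOLS

In this section, $V$ may be any finite-dimensional Euclidean space. Alice holds $a\in\mathcal H$ and Bob holds $u\in V^m$. In a *protocol of length $d$*, they send $d$ messages in a fixed speaking order. Each message is a real number computed from the speaker's input and the earlier messages. The output is a real function of the messages. A *definable family* $(\Pi_T)_{T\ge1}$ of protocols has a common speaking order, and its message and output functions are definable jointly with $T$.

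Call $(a^{-1}u,v)$ a *limit outcome* if
$$\Pi_{T_\nu}(a_\nu,u_\nu)\to v\in[-\infty,\infty]\quad\text{for some }T_\nu\to\infty,\ (a_\nu,u_\nu)\to(a,u)\in\mathcal H\times V^m.$$
Let $R\subset V^m\times[-\infty,\infty]$ be the closure of the set of limit outcomes. It is definable. We regard $y\in V^m$ as a function on $m$ tokens.

**Theorem 3.1** (Lifting). *For every definable family of protocols of length $d$, there is a definable prober $P$ of budget $d$ such that $(y,P(y))\in R$ for all $y\in V^m$.*

Thus, if a protocol solves a problem about $a^{-1}u$ whose correct input–output pairs form a closed set, then a prober solves the same problem.

The proof is in Appendix B. It degenerates the protocol, through Hausdorff limits, until its family of states is invariant under $\mathcal H$. This idea is borrowed from the Borel fixed-point theorem and generic initial ideals. The family has dimension at most $d$, so each state has a large stabilizer. A large subgroup of $\mathcal H$ contains all translations at most tokens, and those tokens need not be queried.

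*Remark* 3.2. The bound is optimal up to an additive one. For $V=\mathbb R$, the players compute $\sum_jy_j$ with $m+1$ messages, since Bob can send $u$ and Alice can announce the sum. A prober needs all $m$ tokens.

## 4 FUNCTIONAL METANETWORKS FOR MIXTURE-OF-EXPERTS

### 4.1 Approximate Prediction

Fix distinct tokens $x_1,\dots,x_m$ and write $y(\theta)=(f_\theta(x_j))_{j\le m}$.

**Theorem 4.1** (Metanetworks are probers). *Let $n\ge2m$ and $2\le K\le n$, and let $F$ have pooling width $k$. There is a definable prober $P$ of budget $2k$ such that every $y\in V^m$ admits weights $\theta_\nu\in\Theta(n)$ with*
$$y(\theta_\nu)\to y,\qquad F(\theta_\nu)\to P(y)\in[-\infty,\infty].$$
*In particular, for every continuous $\Psi:V^m\to\mathbb R$,*
$$\sup_y|P(y)-\Psi(y)|\ \le\ \sup_\theta|F(\theta)-\Psi(y(\theta))|.$$

Let $\mathrm{pool}_\varepsilon(\Psi)$ be the least pooling width achieving uniform error at most $\varepsilon$. Let $\mathrm{probe}_\varepsilon(\Psi)$ be the least budget of a definable prober doing so. For dense gating, Theorem 4.1 and Proposition 2.3 give
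$$\tfrac12\,\mathrm{probe}_\varepsilon(\Psi)\ \le\ \mathrm{pool}_\varepsilon(\Psi)\ \le\ 2\,\mathrm{probe}_\varepsilon(\Psi).$$
This holds for every continuous $\Psi$, every $\varepsilon\ge0$, every $D$ and every $n\ge2m$.

If the metanetworks handle arbitrarily many experts, the token set may be infinite. Let $\mathcal X\subset\mathbb R^D$ be compact, and give $\mathcal C(\mathcal X,V)$ the supremum norm.

**Theorem 4.2** (Compact token sets). *Let $\Psi:\mathcal C(\mathcal X,V)\to\mathbb R$ be continuous and the gating dense. Suppose that for infinitely many $n$, some metanetwork $F_n$ of pooling width $k$ satisfies $|F_n(\theta)-\Psi(f_\theta)|\le\varepsilon$ on $\Theta(n)$. Then one deterministic procedure with $2k$ adaptive forward passes predicts $\Psi(f)$ within $\varepsilon$ for every $f\in\mathcal C(\mathcal X,V)$.*

**The case of $K=1$.** Top-1 gating, which [EM] leaves aside, does not mix experts. Theorem 3.1 can instead be applied to the gating scores.

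**Proposition 4.3.** *Let $K=1$ and $n\ge2m$, let $F$ have pooling width $k$, and fix outputs $c_j^-,c_j^+\in V$ for each token. Some decision tree $P$, reading at most $2k$ entries of $y\in\{-1,+1\}^m$, has the following property. For every $y$, there is a bounded sequence $\theta_\nu$ with $f_{\theta_\nu}(x_j)=c_j^{\operatorname{sign}y_j}$ for all $j$ and $F(\theta_\nu)\to P(y)$.*

Accuracy prediction is the task studied in [EM]. Suppose that at each token, the set of correct outputs and its complement both have nonempty interior. Let $\mathrm{acc}(\theta)$ be the fraction of tokens at which $f_\theta$ is correct.

**Corollary 4.4.** *For $n\ge2m$ and every $1\le K\le n$, each metanetwork of pooling width $k$ satisfies*
$$\sup_\theta|F(\theta)-\mathrm{acc}(\theta)|\ \ge\ \frac12-\frac km.$$

The constant prediction $1/2$ already achieves error $1/2$. The results of this subsection are proved in Appendix C.

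### 4.2 Exact Computation

For analytic targets, the restriction already holds near any single checkpoint. Let the gating be dense and let $\Psi:\mathcal C(\mathcal X,V)\to\mathbb R$ be real analytic. Its derivative $\Psi'(f)$ is a $V$-valued measure on $\mathcal X$. Say that $\Psi$ has *local width $k$ on $\Theta(n)$* if some metanetwork of pooling width $k$ equals $\Psi(f_\theta)$ on a nonempty open subset of $\Theta(n)$.

**Theorem 4.5** (Local rigidity).

1. *If $\Psi$ has local width $k$ on $\Theta(n)$ and $n>4k$, then $\Psi'(f)$ is supported on at most $k-1$ tokens whenever $f$ is a mixture of $n-4k$ constant experts.*
2. *If $\Psi$ has local width $k$ on $\Theta(n)$ for infinitely many $n$, then $\Psi(f)$ depends only on the values of $f$ on one fixed set of at most $k-1$ tokens.*

The proof, in Appendix D, combines the mixed-Hessian method of Abelson (1980) with the common-factor symmetry.

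The bound is attained. For $v\ne0$ and $n>4m$, the target $\sum_{j\le m}\langle v,f(x_j)\rangle$ needs pooling width exactly $m+1$ on every nonempty open set. The $m$ normalizers and one more sum suffice, and part 1 excludes width $m$.

Part 1 also applies to a squared loss $\int\lVert f-f_*\rVert^2d\pi$, where $f_*$ is continuous and the probability measure $\pi$ has infinite support. Taking $f$ to be a constant outside the range of $f_*$ gives $k\ge n/4$.

### 4.3 Remarks on the Assumptions

*Normalization.* If the gates are unnormalized sigmoids, then $\sum_{j\le m}\langle v,f(x_j)\rangle$ is a single sum over experts for every $m$. The analogues of Theorems 4.1, 4.2 and 4.5 are therefore false for such gates.

*Generic weights.* The weights $\theta(T,a,u)$ violate the non-degeneracy assumptions of [EM]. Under dense gating, excluding them does not help a continuous metanetwork. For a continuous target, an error bound on a dense subset of $\Theta(n)$ extends to all of it.

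*Uniformity.* Theorems 4.1 and 4.2 use unbounded weights, and they must. On a compact set of dense weights, each expert can round its parameters and write them into its own block of digits of a single sum. Pooling width one then approximates every continuous target. Theorem 4.5 shows that exact computation has no such shortcut.

## 5 CONCLUSION

Although singular symmetries occupy a negligible part of the weight space, they determine what a pooled metanetwork can say about the function. Under dense softmax gating, pooling width and probing budget agree up to a factor of two. For exact analytic targets, $k$ pooled numbers reach at most $k-1$ tokens, and this is sharp.

These results concern one layer with many experts. They do not bear on the four-expert experiments of [EM], or on average error over a distribution of checkpoints. We do not know whether $2k$ in Theorem 4.1 can be lowered to $k$, and our Top-1 result allows only two candidate outputs per token.

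## REFERENCES

[EM] *Equivariant Metanetworks for Mixture-of-Experts Weights.* Manuscript.

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.

M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

M. L. Bonet, J. L. Esteban, N. Galesi, J. Johannsen. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM J. Comput.* 30, 2000.

A. Dayan, Y. Eitan, H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures, Lisbon 2003*, 2005.

M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. *FOCS*, 2015.

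D. Grigoriev. Probabilistic communication complexity over the reals. arXiv:0710.2732, 2007.

J. Kahana, E. Horwitz, I. Shuval, Y. Hoshen. Deep linear probe generators for weight space learning. *ICLR*, 2025.

J.-M. Lion, P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Math.* 10, 2004.

Y. Ma, A. Dayan, Y. Eitan, H. Maron, S. Villar. Transferable graph metanetworks. arXiv:2610.00420, 2026.

A. Navon et al. Equivariant architectures for learning in deep weight spaces. *ICML*, 2023.

R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.

S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron, N. Dym. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.

V.-H. Tran, A. Nguyen, B. Guérand, T. N. Vo, T. M. Nguyen. Quasi-equivariant metanetworks. arXiv:2604.23720, 2026.

E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR* 23, 2022.

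E. Walsberg. On the topology of metric spaces definable in o-minimal expansions of fields. arXiv:1510.07291, 2015.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

# APPENDIX

## A PROBERS AND SINGULAR WEIGHTS

*Proof of Proposition 2.3.* Under dense gating, pool $Z(x)$ whenever the prober first uses a token $x$. Each question is then one further sum:
$$\sum_x\langle v_x,f_\theta(x)\rangle=\sum_{i=1}^n\sum_x\frac{e^{w_i\cdot x+b_i}}{Z(x)}\langle v_x,E_i(x)\rangle .$$
The next operation depends definably on the values pooled so far, and there are at most $2d$ operations.

Under Top-$K$ gating, repeat two maxima $K$ times for each new token. First pool the largest $e^{w_i\cdot x+b_i}$ among the experts not yet selected. Then pool the largest $n+1-i$ among those attaining it. Ineligible experts contribute zero. These $2K$ values determine the selected experts and $Z(x)$, so each question is again one sum. $\square$

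*Proof of Proposition 2.4.* Suppress the index $\nu$. After division by $e^{T\lVert x\rVert^2}$, the exponentiated scores in the three rows of the table are
$$q_je^{-T\lVert x-x_j\rVert^2},\qquad T^{-1}e^{-T\lVert x-x_j\rVert^2},\qquad e^{-T}e^{-T\lVert x-x_1\rVert^2}.$$
At $x=x_j$, experts $j$ and $m+j$ have weights $q_j$ and $1/T$. All other weights are $O(e^{-cT})$ for some $c>0$, and all outputs are $O(T)$. Both experts are therefore eventually selected, and
$$f_\nu(x_j)=\frac{u_j-r_j+o(1)}{q_j+o(1)}\to y_j.$$

Under dense gating,
$$f_\nu(x)=\frac{\sum_je^{-T\lVert x-x_j\rVert^2}(u_j-r_j)}{\sum_je^{-T\lVert x-x_j\rVert^2}(q_j+1/T)+(n-2m)e^{-T}e^{-T\lVert x-x_1\rVert^2}} .$$
This is a convex combination of $0$ and the vectors $(u_j-r_j)/(q_j+1/T)$, which tend to $y_j$. The coefficient of $0$ is $O(e^{-T})$. If $x$ is within $\kappa$ of a token, the tokens farther than $2\kappa$ from $x$ have total coefficient $O(e^{-3\kappa^2T})$. Both bounds are uniform in $x$. $\square$

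## B THE LIFTING THEOREM

### B.1 Limits of Definable Families

We use cell decomposition, definable choice and the fibre dimension formula (van den Dries, 1998). A definable family has *dimension at most $e$* if it can be indexed by a definable set of dimension at most $e$. We need one further published result.

**Fact B.1** (Lion & Speissegger, 2004; van den Dries, 2005). *Consider a definable family of dimension at most $e$, consisting of nonempty compact subsets of a bounded region of Euclidean space. The Hausdorff limits of its members that do not belong to it form a definable family of dimension at most $e-1$.*

Given definability, the dimension bound also follows from the usual frontier inequality, because a separable definable metric space is definably homeomorphic to a definable subset of Euclidean space (Walsberg, 2015).

Both $\mathcal H$ and $V^m$ are definably homeomorphic to Euclidean spaces, so we identify their one-point compactifications with spheres. For closed, possibly empty sets, write $C_\nu\to C$ if $C_\nu\cup\{\infty\}\to C\cup\{\infty\}$ in the Hausdorff metric. This convergence has three standard properties:

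- Every sequence has a convergent subsequence.
- Every point of $C$ is a limit of points $c_\nu\in C_\nu$, defined for large $\nu$.
- Homeomorphisms commute with limits.

Fix the speaking order. A *chain* of length $t$ is a tuple $\sigma=(C_1,\dots,C_t)$, where $C_l$ is a closed subset of the input space of the $l$-th speaker. A player's *current set* is that player's last set in the chain, or the whole input space if there is none. Write $A(\sigma)$ and $B(\sigma)$ for the current sets of Alice and Bob. Chains converge componentwise. The group $\mathcal H$ acts on them componentwise, by left multiplication on Alice's sets.

**Definition B.2.** A *system* $\mathcal S$ consists of definable families $\mathcal S_0,\dots,\mathcal S_d$, each of dimension at most $d$. The members of $\mathcal S_t$ are chains of length $t$, and $\mathcal S_0$ consists of the empty chain. We require:

**(E)** For $t<d$ and $\sigma\in\mathcal S_t$, the current set of speaker $t+1$ lies in the closure of $\bigcup\{C:(\sigma,C)\in\mathcal S_{t+1}\}$.

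The system is *exact* if (E) holds without taking the closure. It is *valid* if every $\sigma\in\mathcal S_d$ has a value $v$ such that $(a^{-1}u,v)\in R$ for all $a\in A(\sigma)$ and $u\in B(\sigma)$.

**Lemma B.3.** *Let $(\mathcal S^T)_{T\ge1}$ be systems. Suppose that for each $t$, the pairs $(T,\sigma)$ with $\sigma\in\mathcal S_t^T$ form a definable family of dimension at most $d+1$. Let $\mathcal S_t^\infty$ consist of all limits of chains $\sigma_\nu\in\mathcal S_t^{T_\nu}$ with $T_\nu\to\infty$. Then $\mathcal S^\infty$ is an exact system. If every $\mathcal S^T$ is valid, so is $\mathcal S^\infty$.*

*Proof.* Encode $(T,\sigma)$ by the nonempty compact set $\{1/T\}\times\prod_l(C_l\cup\{\infty\})$. The members of $\mathcal S_t^\infty$ correspond to the Hausdorff limits whose first coordinate is $0$. None of these belongs to the encoded family. By Fact B.1, $\mathcal S_t^\infty$ is definable of dimension at most $d$.

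Let $\sigma=\lim\sigma_\nu$ have length $t<d$, and let $c$ lie in its next speaker's current set. Approximate $c$ by points of the corresponding current sets of $\sigma_\nu$. By (E), there are extensions $(\sigma_\nu,C_\nu)\in\mathcal S_{t+1}^{T_\nu}$ and points $c_\nu\in C_\nu$ with $c_\nu\to c$. Along a subsequence, $C_\nu\to C$. Then $(\sigma,C)\in\mathcal S_{t+1}^\infty$ and $c\in C$, which proves exactness.

For validity, let $\sigma=\lim\sigma_\nu$ have length $d$. Pass to a subsequence along which the values $v_\nu$ converge to some $v\in[-\infty,\infty]$. Each $(a,u)\in A(\sigma)\times B(\sigma)$ is a limit of points of $A(\sigma_\nu)\times B(\sigma_\nu)$. Since $R$ is closed, $(a^{-1}u,v)\in R$. $\square$

### B.2 Large Subgroups

Let $V_j\subset V^m$ be the $j$-th factor. For a subspace $L\subset V^m$, put $J(L)=\{j:V_j\not\subset L\}$.

**Lemma B.4.** *Let $H\subset\mathcal H$ be a closed subgroup of codimension at most $d$. Let $L$ be the largest subspace of $V^m$ whose translations all lie in $H$. Then $\operatorname{codim}L\le d$ and $|J(L)|\le d$.*

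*Proof.* Let $\mathfrak h\subset\mathbb R^m\ltimes V^m$ be the Lie algebra of $H$, and let $\mathfrak t$ be its projection to $\mathbb R^m$. Since $L=\mathfrak h\cap V^m$,
$$\operatorname{codim}L+\operatorname{codim}\mathfrak t\le d.$$
Call indices $i,j$ equivalent if $\lambda_i=\lambda_j$ for all $\lambda\in\mathfrak t$. The dimension of $\mathfrak t$ is at most the number of equivalence classes $I$, so
$$\operatorname{codim}\mathfrak t\ge\sum_I(|I|-1).$$

The bracket of $(\lambda,r)\in\mathfrak h$ with $\tau\in L$ is $(\lambda_j\tau_j)_j$, and it lies in $L$. Choose $\lambda\in\mathfrak t$ taking distinct values on distinct classes. The projections onto the spaces $V^I=\bigoplus_{j\in I}V_j$ are polynomials in this diagonal operator, so they preserve $L$. Hence $L=\bigoplus_I(L\cap V^I)$.

Each class that meets $J(L)$ therefore contributes at least $1$ to $\operatorname{codim}L$. It also contributes $|I|-1$ to the bound on $\operatorname{codim}\mathfrak t$. These classes thus have total size at most $d$. $\square$

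### B.3 Proof of Theorem 3.1

The argument has four steps:

1. Convert the protocols into a valid system.
2. Make the system invariant under $\mathcal H$.
3. Show that each chain depends on few tokens.
4. Follow the system using queries.

**Step 1.** Fix $T$. For $z\in\mathbb R^t$ and $l\le t$, consider the inputs of speaker $l$ that reproduce each of that speaker's messages among $z_1,\dots,z_l$, given the preceding entries of $z$. Let $C_l(z)$ be the closure of this set, and put
$$\mathcal S_t^T=\{(C_1(z),\dots,C_t(z)):z\in\mathbb R^t\}.$$
Every consistent input produces some next message, so (E) holds. Lemma B.3 gives an exact system $\mathcal S=\mathcal S^\infty$.

To check validity, let $\sigma\in\mathcal S_d$ be the limit of the chains of transcripts $z^\nu$ of $\Pi_{T_\nu}$. Along a subsequence, their outputs converge to some $v$. Every $(a,u)\in A(\sigma)\times B(\sigma)$ is a limit of pairs $(a_\nu,u_\nu)$ in which each input is consistent with $z^\nu$. By induction over the messages, the run on $(a_\nu,u_\nu)$ has transcript $z^\nu$. Thus $(a^{-1}u,v)$ is a limit outcome.

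**Step 2.** Since $(ga)^{-1}(gu)=a^{-1}u$, the system $g\mathcal S$ is valid for every $g\in\mathcal H$. Let $(g_\lambda)_{\lambda\in\mathbb R}$ be a definable one-parameter subgroup. Applying Lemma B.3 to $g_T\mathcal S$ gives a valid exact system $\mathcal S'$. It is invariant under each $g_\lambda$, because
$$g_\lambda\lim_\nu g_{T_\nu}\sigma_\nu=\lim_\nu g_{T_\nu+\lambda}\sigma_\nu .$$
Suppose that $\mathcal S$ is already invariant under a subgroup normalized by all $g_\lambda$. Then each $g_T\mathcal S$ is invariant under that subgroup, and hence so is $\mathcal S'$.

Apply this operation first to the $m\dim V$ coordinate translations, and then to the $m$ scalings $q_j=e^\lambda$. Each of these subgroups normalizes the group generated by its predecessors: translations commute, and any subgroup containing all translations is normal. Together they generate $\mathcal H$. We may therefore assume that $\mathcal S$ is valid, exact and $\mathcal H$-invariant.

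**Step 3.** For $\sigma\in\mathcal S_t$, the stabilizer $H_\sigma$ is a closed definable subgroup. By definable choice, assign to each $g\in\mathcal H$ an index of the chain $g\sigma\in\mathcal S_t$, depending only on that chain. The fibres of this map are the cosets of $H_\sigma$, and its image has dimension at most $d$. Thus $H_\sigma$ has codimension at most $d$.

Let $L(\sigma)$ be the subspace given by Lemma B.4. It has the following properties:

- $\operatorname{codim}L(\sigma)\le d$ and $|J(L(\sigma))|\le d$.
- Translation by $L(\sigma)$ fixes every set in $\sigma$.
- If $\sigma'$ extends $\sigma$, then $L(\sigma')\subset L(\sigma)$.
- Translating $\sigma$ does not change $L(\sigma)$.

**Step 4.** On input $y$, the prober maintains a chain $\sigma\in\mathcal S_t$ such that
$$\mathrm{id}\in A(\sigma),\qquad y\in B(\sigma),\qquad y\bmod L(\sigma)\text{ is known}.$$
The empty chain satisfies this, with $L=V^m$.

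If Alice speaks next, exactness gives $\sigma'=(\sigma,C)\in\mathcal S_{t+1}$ with $\mathrm{id}\in C$. The prober asks the questions needed to learn $y\bmod L(\sigma')$ and moves to $\sigma'$.

If Bob speaks next, the prober chooses a representative $y^0$ of the known class $y+L(\sigma)$. Then $y^0\in B(\sigma)$, so there is $\sigma'=(\sigma,C)\in\mathcal S_{t+1}$ with $y^0\in C$. The prober learns $y\bmod L(\sigma')$ and chooses a representative $y^1$ of that class. The vector $\tau=y^1-y^0$ lies in $L(\sigma)$, so translation by $\tau$ fixes $\sigma$. By invariance of the system,
$$\sigma''=(\sigma,C+\tau)\in\mathcal S_{t+1}.$$
The set $C+\tau$ contains $y^1$ and is invariant under $L(\sigma'')=L(\sigma')$, so it contains $y$. The prober moves to $\sigma''$.

Each step takes $\dim L(\sigma)-\dim L(\sigma')$ questions. If $\sigma_d$ is the final chain, the total is $\operatorname{codim}L(\sigma_d)\le d$. Every question vanishes on $L(\sigma_d)$, so it involves only tokens in $J(L(\sigma_d))$, of which there are at most $d$.

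The prober outputs a value $v$ of $\sigma_d$. Validity, applied to $(\mathrm{id},y)$, gives $(y,v)\in R$. Each choice above is from a nonempty set depending definably on the earlier answers, so definable choice makes the prober definable. $\square$

## C APPROXIMATE PREDICTION

*Proof of Theorem 4.1.* Alice and Bob evaluate $F(\theta(T,a,u))$ as follows. Bob simulates experts $m+1,\dots,2m$, and Alice simulates the rest. For each pooled value, each player sends one partial sum or partial maximum. This is a definable family of protocols of length $2k$.

By Proposition 2.4, every limit outcome lies in the closure of $\{(y(\theta),F(\theta)):\theta\in\Theta(n)\}$ in $V^m\times[-\infty,\infty]$. Hence $R$ lies in this closure, and Theorem 3.1 gives the prober. The error bound follows from the continuity of $\Psi$. $\square$

*Proof of Theorem 4.2.* We construct a prober on each finite net and then take a limit of these probers.

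**Step 1.** Given $\kappa>0$, take a $\kappa$-net $x_1,\dots,x_m$ in $\mathcal X$ and an admissible $n\ge2m$. Apply Theorem 3.1 to the protocols above for $F_n$, obtaining a prober $P_\kappa$. For $f\in\mathcal C(\mathcal X,V)$, put
$$\Delta_\kappa(y,f)=\max\{\lVert y_j-f(x)\rVert:j\le m,\ x\in\mathcal X,\ \lVert x-x_j\rVert\le2\kappa\},$$
$$\omega_f(\delta)=\sup\{|\Psi(f')-\Psi(f)|:\lVert f'-f\rVert_\infty\le\delta\}.$$

Let $(y,v)$ be a limit outcome with $\Delta_\kappa(y,f)<\delta$. By part 2 of Proposition 2.4, the corresponding mixtures are eventually within $\delta$ of $f$. Hence $|v-\Psi(f)|\le\varepsilon+\omega_f(\delta)$. The condition $\Delta_\kappa(y,f)<\delta$ is open in $y$, so the same implication holds on $R$. Therefore
$$\Delta_\kappa(y,f)<\delta\quad\Longrightarrow\quad|P_\kappa(y)-\Psi(f)|\le\varepsilon+\omega_f(\delta).\tag{1}$$

**Step 2.** Regard each $P_{1/\nu}$ as a procedure that reads at most $2k$ distinct entries of its input, one at a time. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and run all these procedures together for $2k$ rounds.

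In each round, procedure $\nu$ names a token $x^\nu$. If it has already halted, it names an arbitrary token and ignores the answer. Evaluate $f$ once, at $\lim_{\mathcal U}x^\nu\in\mathcal X$, and give this answer to every procedure. At the end, output the $\mathcal U$-limit of their outputs.

Procedure $\nu$ has run on the vector $y^\nu$ that contains the supplied answers at the entries it read, and the true values of $f$ elsewhere. Since $f$ is uniformly continuous and there are only $2k$ rounds, $\Delta_{1/\nu}(y^\nu,f)\to0$ along $\mathcal U$. Also $\omega_f(\delta)\to0$ as $\delta\to0$. By (1), the output is within $\varepsilon$ of $\Psi(f)$. $\square$

*Proof of Proposition 4.3.* Use the group $\mathcal H$ with $\mathbb R$ in place of $V$. Give experts $j$ and $m+j$ the gating vector $2x_j$, the respective constant outputs $c_j^-$ and $c_j^+$, and the respective biases
$$-\lVert x_j\rVert^2+r_j/T,\qquad-\lVert x_j\rVert^2+u_j/T.$$
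Give the remaining experts gating vector $2x_1$, bias $-\lVert x_1\rVert^2-1$ and output $0$. As before, evaluating $F$ gives a definable family of protocols of length $2k$. Let $P$ be the prober from Theorem 3.1.

For $y\in\{-1,+1\}^m$, the pair $(y,P(y))$ is a limit of limit outcomes $(y',v')$ in which $y'$ has the same signs as $y$. Along a sequence defining such an outcome, $r_j/T$ and $u_j/T$ tend to zero, and $u_j-r_j$ eventually has the sign of $y_j$. The winner at $x_j$ is then expert $m+j$ if $y_j=+1$, and expert $j$ otherwise. A diagonal sequence has the required properties. $\square$

*Proof of Corollary 4.4.* Let $\varepsilon$ be the uniform error of $F$. At each token, choose $c_j^+$ in the interior of the correct outputs and $c_j^-$ in the interior of the incorrect ones. Apply Theorem 4.1 if $K\ge2$, and Proposition 4.3 if $K=1$. On every sign pattern, the resulting procedure reads at most $2k$ tokens and predicts the fraction of plus signs within $\varepsilon$.

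Run it on the all-minus pattern, and then flip every unread sign. The prediction is unchanged, while the fraction increases by at least $1-2k/m$. Thus $2\varepsilon\ge1-2k/m$. $\square$

## D EXACT COMPUTATION

*Proof of Theorem 4.5.* The argument has four steps:

1. Bound the rank of the Hessian between two groups of experts.
2. Transfer this bound to function space.
3. Show that each token in the support of $\Psi'$ contributes two to the rank.
4. Show that the tokens do not depend on $f$.

**Step 1.** Freeze the first-layer weights of all experts at a point of the given open set. Let $\eta_i=(w_i,b_i,W^{(B,i)},b^{(B,i)})$ be the remaining variables.

On a smaller open set, we may assume that all pooling operations are sums and that $\rho$ and all $\phi_{t,i}$ are $C^2$. To see this, proceed by induction on $t$. Take a $C^2$ cell decomposition for each $\phi_{t,i}$. Partition the current open ball according to the cells containing the arguments, the type of pooling, and the first maximizing index. One of these finitely many definable pieces contains a ball. There a maximum is a single summand, and each function extends locally from its cell to a $C^2$ function on the ambient space. Treat $\rho$ in the same way.

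Fix a point of this open set and put
$$\mathcal L(\eta,s)=\rho(s)+\sum_{t=1}^k\lambda_t\Big(\sum_i\phi_{t,i}(\eta_i,s_1,\dots,s_{t-1})-s_t\Big).$$
Choose the constants $\lambda_k,\dots,\lambda_1$, in this order, so that $\partial_s\mathcal L=0$ at the point. Since $F(\eta)=\mathcal L(\eta,s(\eta))$, writing $S=\partial s/\partial\eta$ gives
$$\nabla^2F=\mathcal L_{\eta\eta}+\mathcal L_{\eta s}S+S^\top(\mathcal L_{s\eta}+\mathcal L_{ss}S).$$
The first term is block diagonal over experts. The second has rank at most $k-1$, because no $\phi_{t,i}$ depends on $s_k$. The third has rank at most $k$. Hence, throughout the open set,
$$\det\Big[\frac{\partial^2\Psi(f_\eta)}{\partial b_i\,\partial b_{2k+j}}\Big]_{i,j=1}^{2k}=0.\tag{2}$$

**Step 2.** With the first layers frozen, $\eta\mapsto\Psi(f_\eta)$ is analytic on the whole parameter space. So (2) holds for every $\eta$. Set $W^{(B,i)}=0$ and $b^{(B,i)}=c_i$, and write
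$$\Gamma(Z,N)=\Psi(N/Z),\qquad\xi_i(x)=e^{w_i\cdot x}(1,c_i).$$
Then $(Z,N)=\sum_ie^{b_i}\xi_i$, and the entries in (2) are $e^{b_i+b_{2k+j}}\,\Gamma''(\xi_i,\xi_{2k+j})$.

Remove these positive factors and let $b_1,\dots,b_{4k}\to-\infty$. At any pair $(Z,N)$ formed by $n-4k$ constant experts, we obtain
$$\det\big[\Gamma''(\xi_i,\xi_{2k+j})\big]_{i,j=1}^{2k}=0.\tag{3}$$
This expression is continuous and linear in each of $\xi_1,\dots,\xi_{4k}$. By Stone–Weierstrass, the functions $e^{w\cdot x}(1,c)$ span a dense subspace of $\mathcal C(\mathcal X,\mathbb R\times V)$. Thus (3) holds for arbitrary continuous $\xi_1,\dots,\xi_{4k}$.

**Step 3.** Let $f=N/Z$. For a continuous scalar function $\chi$ and a continuous $V$-valued function $h$, put
$$\alpha_\chi=(\chi Z,\chi N),\qquad\beta_h=(0,hZ).$$
The direction $\alpha_\chi$ is the common-factor symmetry. For small $\chi$,
$$\Gamma\big((Z,N)+\alpha_\chi+\beta_h\big)=\Psi\Big(f+\frac h{1+\chi}\Big).$$
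Comparing second-order terms gives
$$\Gamma''(\alpha_\chi,\alpha_{\chi'})=0,\qquad\Gamma''(\alpha_\chi,\beta_h)=-\Psi'(f)[\chi h].$$

Let $h_1,\dots,h_k$ have pairwise disjoint supports. Choose $\chi_i$ equal to $1$ on the support of $h_i$ and $0$ on the other supports. On the $2k$ directions $\alpha_{\chi_i},\beta_{h_j}$, the matrix of $\Gamma''$ is
$$\begin{pmatrix}0&-M\\-M&*\end{pmatrix},\qquad M=\operatorname{diag}\big(\Psi'(f)[h_j]\big).$$
Its determinant is $\pm(\det M)^2$, so (3) gives
$$\prod_{j=1}^k\Psi'(f)[h_j]=0.\tag{4}$$
If the support of $\Psi'(f)$ contained $k$ points, we could choose $h_j$ in disjoint neighbourhoods of them with every factor nonzero. This proves part 1.

**Step 4.** Splitting an expert into two copies, each with bias lowered by $\log 2$, preserves a dense mixture. Under the hypothesis of part 2, equation (4) therefore holds for every dense mixture of constant experts. By part 2 of Proposition 2.4, these mixtures are dense in $\mathcal C(\mathcal X,V)$. So (4) holds for every continuous $f$.

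Each factor in (4) is analytic in $f$. Hence, for any fixed $h_1,\dots,h_k$ with disjoint supports, one factor vanishes identically.

Let $X=\bigcup_f\operatorname{supp}\Psi'(f)$. If $X$ contained $k$ points, we could choose $h_j$ in disjoint neighbourhoods of them so that no factor vanished identically. Thus $|X|\le k-1$. Finally, if $f_0=f_1$ on $X$, then
$$\Psi(f_1)-\Psi(f_0)=\int_0^1\Psi'\big(f_0+t(f_1-f_0)\big)[f_1-f_0]\,dt=0.$$
This proves part 2. $\square$
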